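# Minimax Over-the-Air Federated Learning with a Fixed Number of Weighted Aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted over-the-air aggregation lets any number of devices share one resource block without channel state information at the transmitters (CSIT). This paper determines how many of those devices a fixed number of aggregations can put to use. Each of $K$ devices computes about $n$ unbiased, bounded-variance stochastic gradients per round. The loss is strongly convex, and its gradient has $p\ge2$ bounded derivatives. We prove that, in high dimension, the minimax squared error after $T$ rounds is
$$\frac1{Kn}+n^{-1-(p-1)\max\{1,\,T-1\}},$$
up to constants and logarithmic factors in the second term. One aggregation therefore gives linear speedup for up to about $n^{p-1}$ devices, the second adds nothing, and each later one multiplies that number by $n^{p-1}$. The lower bound covers all randomized protocols with unlimited error-free links. The rate is attained by a blind single-antenna scheme with one resource block per round. For arbitrary computing speeds, we determine the rate for $T\le3$ and the required number of rounds within a factor of two.

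## I. Introduction

In federated learning (FL), edge devices train a common model by alternating local computation with aggregation at a server. When the aggregation takes place over the air, a round occupies one resource block however many devices transmit. Devices are then cheap to add, while rounds remain expensive.

The `WAFeL` scheme of Azimi-Abarghouyi and Tassiulas [1] removes the need for CSIT in this setting. All devices in its model have unbiased gradients of the same loss, so the aggregation weights can follow the channel. A deadline fixes the batch size $B_k$ of each device. However, its convergence bound contains a term proportional to $\sum_k\alpha_k/B_k$, where $\alpha_k$ are the weights, and this term does not shrink as similar devices are added. Its experiments also show diminishing returns in $K$.

Such saturation could come from the blind receiver, from the local algorithm, or from the problem itself. We therefore ask how many devices $T$ weighted aggregations can use, and whether ideal links would allow more.

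### A. Prior Work

Blind gradient aggregation with phase correction was studied in [2], and [1] made the weights a design variable. Recent work on weights for error-free links includes [3], [4].

For one round, Zhang, Duchi and Wainwright [5] showed that averaging local empirical minimizers has squared error $O(1/(Kn)+n^{-2})$. Their subsampling correction improves the second term to $n^{-3}$, with dimension-dependent constants. One-shot averaging of stochastic gradient descent (SGD) is analyzed in [5], [6]. With a Lipschitz Hessian, the guarantees for local and accelerated local SGD in [7] have a second term of order $n^{-2}$, up to logarithms, for every fixed number of rounds. Extrapolation reduces the stationary bias of `FedAvg` [8]. Newton-type methods [9]–[12] can improve polynomially per iteration, but they use sample Hessians or evaluate one sample at several points.

Woodworth et al. [13] characterized intermittent communication for smooth convex losses up to logarithmic factors. They also gave lower bounds under higher smoothness for zero-respecting algorithms. The strongly convex case with a Lipschitz gradient is treated in [14], and one-round limits with short messages in [15]. To our knowledge, the exponent of $n$ for a fixed number of rounds and a highly smooth, strongly convex loss was not known.

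We borrow several tools: Taylor expansion with independent copies [16], stochastic inversion of the Hessian [12], [17], median selection [18], and randomly rotated chains with a rarely revealing oracle [13], [19], [20].

### B. Key Contributions

*Forecast-Aided Scheme:* From the third round on, each device sends a Newton step together with a forecast of the gradient after that step. A Newton iteration then costs one round. Only stochastic gradients with bounded variance are used.

*Blind Implementation:* The step and the forecast occupy the real and imaginary parts of one transmission. The error-free rate is retained whenever $\mathrm{SNR}\ge n/K$.

*Converse for All Protocols:* We prove a matching lower bound for every fixed $T$. Its main new ingredient is a smooth coupling that passes dense vectors at full strength and nearly ignores sparse ones.

*Heterogeneity Insights:* For arbitrary computing speeds, our bounds depend on two numbers: the total sample budget and a critical budget $n_*$. Devices below $n_*$ are essentially useless when $T\le2$.

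*Notation:* $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for derivatives, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $p,T,\mu,L,\sigma_{\rm g}$.

## II. System Model

### A. Setup

There are $K$ single-antenna devices and a single-antenna server. The model has size $s$, and the downlink is error-free. In one resource block the server receives
$$\mathbf y=\sum_{k=1}^K h_k\mathbf x_k+\mathbf z\in\mathbb C^s. \tag{1}$$
The inputs satisfy $\mathbb E\|\mathbf x_k\|^2\le sP$. The noise is white Gaussian with variance $\sigma_{\rm z}^2$, and $\mathrm{SNR}=P/\sigma_{\rm z}^2$.

The coefficients $h_k$ are nonzero, have finite second moment, and are i.i.d. across devices and rounds. Following the quadrant compensation of [1], their phases lie in $[0,\pi/2)$. Our server needs to know only $\sum_kh_k$.

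### B. Heterogeneity-Aware Learning Protocols

Fix an integer $p\ge2$ and constants $0<\mu<L$ and $\sigma_{\rm g}>0$. Our first assumption strengthens the smoothness assumption of [1]. The second is its noise assumption, stated for a single sample.

**Assumption 1 (Loss):** The loss $F\in C^{p+1}(\mathbb R^s)$ satisfies $\mu\mathbf I\preceq\nabla^2F\preceq L\mathbf I$ and $\|\nabla^{j+1}F\|\le L$ for $2\le j\le p$. Its minimizer satisfies $\|\mathbf w^*\|\le1$.

**Assumption 2 (Gradient Variance):** A query of device $k$ at $\mathbf w$ returns a fresh random vector with mean $\nabla F(\mathbf w)$ and total variance at most $\sigma_{\rm g}^2$. Its law may depend on $k$ and $\mathbf w$.

The deadline allows device $k$ to make $n_k\ge1$ queries per round. In [1], $n_k=\tau B_k$, where $\tau$ is the number of local steps.

In a *$T$-round protocol*, each query may depend on shared randomness, on all answers from earlier rounds, and on the device's own answers in the current round. The output $\hat{\mathbf w}$ may depend on everything observed. This includes every uplink and every aggregation rule.

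Let $\mathcal E_T$ be the infimum of all $e$ for which some protocol guarantees $\|\hat{\mathbf w}-\mathbf w^*\|^2\le e$ with probability at least $0.9$, for every loss and oracles satisfying Assumptions 1 and 2. Define
$$S(\nu)=\sum_{k:\,n_k\ge\nu}n_k,\qquad S=S(1),\qquad n_*=\max\{\nu\in\mathbb N:S(\nu)\ge\nu^p\}, \tag{2}$$
$$\theta_T=1+(p-1)\max\{1,T-1\}. \tag{3}$$

## III. Forecast-Aided Weighted Scheme

The scheme has an integer parameter $\nu\le\max_kn_k$. Device $k$ simulates $\lfloor n_k/\nu\rfloor$ independent *workers*, each with $\nu$ queries per round. The total number of workers is $W\ge S(\nu)/(2\nu)$. Put
$$\rho=\nu^{-1/2},\qquad r=C_0\rho\sqrt{\ln\nu},\qquad\epsilon=\rho/\sqrt W,$$
where $C_0$ is a large constant. If $\nu$ is below a sufficiently large constant, the scheme outputs $\mathbf 0$.

### A. Local Routines

The number of routine calls made by a worker in a round is bounded in terms of $p$. The worker splits its queries evenly among them.

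*Probe:* Choose $\beta_0,\dots,\beta_{p-1}$ such that $\sum_l\beta_ll^q=\mathbb 1\{q=1\}$ for $0\le q\le p-1$. This is a Vandermonde system. Let $\hat{\mathbf g}_B(\mathbf w)$ denote a fresh average of $B$ answers at $\mathbf w$. For $0\le j\le p-1$ and a radius $\ell$, define
$$\mathbf D_\ell(\mathbf x;\mathbf v_1,\dots,\mathbf v_j)=\frac{\prod_i\|\mathbf v_i\|}{\ell^j}\sum_{l_1,\dots,l_j=0}^{p-1}\Big(\prod_i\beta_{l_i}\Big)\,\hat{\mathbf g}_B\Big(\mathbf x+\ell\sum_i l_i\frac{\mathbf v_i}{\|\mathbf v_i\|}\Big). \tag{4}$$
The value is $\hat{\mathbf g}_B(\mathbf x)$ if $j=0$, and $\mathbf 0$ if some $\mathbf v_i=\mathbf 0$.

*Solve$(\mathbf x,\mathbf g)$:* Starting from $\mathbf v_0=\mathbf 0$, run $I=\lceil(pL/\mu)\ln\nu\rceil$ steps
$$\mathbf v_{i+1}=\mathbf v_i-L^{-1}\big(\mathbf D_r(\mathbf x;\mathbf v_i)-\mathbf g\big)$$
with $B$ of order $\nu/I$, and return $\mathbf v_I$.

*Forecast$(\mathbf x,\mathbf V,\ell)$:* Given a procedure that generates a random vector $\mathbf V$, draw independent copies $\mathbf V_1,\dots,\mathbf V_{p-1}$. With $B$ of order $\nu$, return
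$$\mathbf G=\sum_{j=0}^{p-1}\frac1{j!}\,\mathbf D_\ell(\mathbf x;\mathbf V_1,\dots,\mathbf V_j).$$

### B. Transmission Scheme

*Round 1:* Each worker runs $Q$ independent SGD chains from $\mathbf 0$, where $Q$ depends only on $p$. It selects the endpoint $\mathbf x$ that is the center of the smallest ball containing more than half of the endpoints. It then defines $\mathbf V^{(0)}=\mathbf 0$ and, using fresh copies throughout,
$$\mathbf V^{(i+1)}=\mathbf V^{(i)}-\text{Solve}\big(\mathbf x,\text{Forecast}(\mathbf x,\mathbf V^{(i)},\rho)\big). \tag{5}$$
Its message is $\mathbf X=\mathbf x+\mathbf V^{(p-1)}$. The aggregate is $\mathbf w_1$.

*Round 2:* Each worker sends $\hat{\mathbf g}_\nu(\mathbf w_1)$. The aggregate is $\mathbf g_2$, and $\mathbf w_2=\mathbf w_1$.

*Round $t+1\ge3$:* The server broadcasts $(\mathbf w_t,\mathbf g_t)$. Each worker sends
$$\mathbf V=-\text{Solve}(\mathbf w_t,\mathbf g_t),\qquad\mathbf G=\text{Forecast}(\mathbf w_t,\mathbf V,\|\mathbf g_t\|).$$
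From the aggregates $\bar{\mathbf V}$ and $\bar{\mathbf G}$, the server sets $\mathbf w_{t+1}=\mathbf w_t+\bar{\mathbf V}$ and $\mathbf g_{t+1}=\bar{\mathbf G}$.

### C. Aggregation Scheme

With error-free links, the aggregate is the average over workers. Equivalently, each device averages its own workers and receives the weight $\alpha_k=\lfloor n_k/\nu\rfloor/W$.

In the *blind version*, each device runs one worker. Let $\mathbf m_k$ be its message, with $\mathbf m_k=\mathbf V+\mathrm i\mathbf G$ from round 3 on. For a constant $C_{\rm m}$, the device transmits $\sqrt{sP}\,\mathbf m_k/C_{\rm m}$, and the server forms
$$\hat{\mathbf m}=\frac{C_{\rm m}\,\mathbf y}{\sqrt{sP}\,\sum_kh_k}. \tag{6}$$
The weights are thus $h_k/\sum_jh_j$. Before broadcasting, the server projects $\mathbf w_t$ and $\mathbf g_t$ onto the balls of radius $2$ and $1$, respectively.

## IV. Convergence Analysis

**Theorem 1:** With error-free links, each of the following holds with probability at least $0.9$.

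(a) For any $\nu$, the scheme satisfies
$$\|\mathbf w_T-\mathbf w^*\|^2\le C\Big[\frac1{S(\nu)}+\Big(\frac{\ln3\nu}\nu\Big)^{\theta_T}\Big].$$

(b) Take $\nu=n_*$. In every even round, leave the model unchanged and measure its gradient using all queries of all devices, with weights $n_k/S$. Then
$$\|\mathbf w_T-\mathbf w^*\|^2\le C\Big[\frac1S+\Big(\frac{\ln3n_*}{n_*}\Big)^{1+(p-1)\lceil T/2\rceil}\Big].$$

*Proof:* See Appendix A. ∎

**Theorem 2:** Suppose that all $n_k\ge n$ and $\mathrm{SNR}\ge n/K$. With probability at least $0.9$, the blind version with $\nu=n$ satisfies
$$\|\mathbf w_T-\mathbf w^*\|^2\le C\Big[\frac1{Kn}+\Big(\frac{\ln3n}n\Big)^{\theta_T}\Big],$$
where $C$ also depends on the fading law.

*Proof:* By the projections and Lemmas 1 and 2 in Appendix A, all messages have bounded second moments. A large $C_{\rm m}$ therefore meets the power constraint.

Condition on the past, and let $\bar{\mathbf m}=K^{-1}\sum_k\mathbb E\mathbf m_k$. The proof of Theorem 1(a) needs only one property of the aggregation. If $\|\mathbf m_k-\bar{\mathbf m}\|_{L^2}\le C\rho$ for all $k$, the aggregate must be within $C\epsilon$ of $\bar{\mathbf m}$, except with probability $1/(10T)$. The projections are inactive on the successful event of that proof.

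From (6),
$$\Big(\sum_kh_k\Big)(\hat{\mathbf m}-\bar{\mathbf m})=\sum_kh_k(\mathbf m_k-\bar{\mathbf m})+\frac{C_{\rm m}\mathbf z}{\sqrt{sP}}.$$
The terms on the right are independent, and their means sum to zero. The second moment of the right side is thus at most $C(K\rho^2+1/\mathrm{SNR})\le CK/n$.

The quadrant condition gives $|\sum_kh_k|\ge\sum_k|h_k|/\sqrt2$. The probability that more than half of the $|h_k|$ are below $c$ is at most $2\Pr(|h_1|<c)$, which is at most $1/(20T)$ for small $c$. Chebyshev's inequality now gives the required property. ∎

*Remark 1:* None of these bounds depends on the model size. For $K\ge n$, an SNR of $0$ dB suffices.

## V. Minimax Optimality

**Theorem 3:** There are constants $c,C$ such that, for all budgets and all $s\ge(2S)^C$,
$$\mathcal E_T\ge c\Big[\frac1S+\frac{n_*^{-\theta_T}}{(\ln3S)^C}\Big].$$

*Proof:* See Appendix C, which uses the coupling constructed in Appendix B. ∎

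Since $n_*\le\max_kn_k$, Theorems 1–3 give the following. The speed ratio $3$ is the one used in the experiments of [1], and any fixed ratio works.

**Corollary 1:** Let $n\le n_k\le3n$ for all $k$, and let $s\ge(2S)^C$. Then
$$c\Big[\frac1{Kn}+\frac{n^{-\theta_T}}{(\ln3S)^C}\Big]\le\mathcal E_T\le C\Big[\frac1{Kn}+\Big(\frac{\ln3n}n\Big)^{\theta_T}\Big].$$
The blind scheme attains the upper bound when $\mathrm{SNR}\ge n/K$.

*Remark 2:* Let $K$ be of order $n^\gamma$, where $\gamma/(p-1)$ is not an integer. The least number of rounds that gives error $O(1/(Kn))$ is $1$ if $\gamma<p-1$, and $1+\lceil\gamma/(p-1)\rceil$ otherwise. It is never two. For a Lipschitz Hessian ($p=2$), the saturation levels for $T=1,2,3,4$ are $n^{-2},n^{-2},n^{-3},n^{-4}$.

*Remark 3:* For arbitrary budgets, Theorems 1(b) and 3 match up to logarithms when $T\le3$. Adding devices with budgets at most $n_*$ does not change $n_*$, and $1/S\le n_*^{-p}$. Hence, for $T\le2$, polynomially many such stragglers improve the error by at most a polylogarithmic factor. The batch-proportional weights of [1] are the ones we use to measure gradients. For model updates, our weights vanish below $n_*$.

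*Remark 4:* The idea of the converse is as follows. Spread a gradient of norm $\zeta$ over $N\approx1/(n\zeta^2)$ coordinates. Assumption 2 allows an oracle that shows each device only a few of them. A smooth coupling can limit the effect of those few coordinates on the next block to about $(\zeta\sqrt n)^{p/(p-1)}$. This map has the fixed point $n^{-p/2}$, and weaker signals die out doubly exponentially along a chain of blocks. After an aggregation, the devices can amplify the directions they have learned. Stopping them again attenuates the hidden part of the minimizer by about $n^{-(p-1)/2}$.

*Remark 5:* The converse uses high dimension and heavy-tailed, query-dependent noise. We make no optimality claim for narrower noise classes. Device-dependent oracles are not needed for Corollary 1, since the proof also works with $n_*$ replaced by $\max_kn_k$.

## VI. Conclusions

For devices of comparable speed, we determined the minimax error of a fixed number of aggregations up to logarithmic factors. A single blind transmission per round attains it, so ideal links would not raise the number of useful devices beyond these factors.

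For arbitrary speeds and $T\ge4$, our bounds do not match: the scheme reaches the $T$-round lower bound, up to logarithms, in $2T-3$ rounds. Closing this gap and finding the dependence on the condition number remain open.

## Appendix A: Proof of Theorem 1

For bounded $\nu$, the output $\mathbf 0$ satisfies both claims. We therefore assume that $\nu$ is large. Write $\mathbf A=\nabla^2F(\mathbf x)$.

**Lemma 1:**

(i) The output $\mathbf v$ of Solve$(\mathbf x,\mathbf g)$ satisfies
$$\|\mathbf v\|_{L^2}\le2\|\mathbf g\|/\mu,\qquad\|\mathbb E\mathbf v-\mathbf A^{-1}\mathbf g\|\le Cr^{p-1}\|\mathbf g\|.$$

(ii) If $\ell\le1\le\Gamma$ and $\|\mathbf V\|_{L^2}\le\Gamma\ell$, the output $\mathbf G$ of Forecast$(\mathbf x,\mathbf V,\ell)$ satisfies
$$\|\mathbb E\mathbf G-\nabla F(\mathbf x+\mathbb E\mathbf V)\|\le C(\Gamma\ell)^p,\qquad\|\mathbf G-\nabla F(\mathbf x)\|_{L^2}\le C\Gamma^p(\ell+\rho).$$

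*Proof:* Expand $\nabla F$ around $\mathbf x$ to degree $p-1$ in (4). The sum over $l_1,\dots,l_j$ extracts the coefficient of $l_1\cdots l_j$, and the Taylor remainder is $O(\ell^p)$. Hence
$$\begin{aligned}\|\mathbb E\mathbf D_\ell-\nabla^{j+1}F(\mathbf x)[\mathbf v_1,\dots,\mathbf v_j]\|&\le C\ell^{p-j}\textstyle\prod_i\|\mathbf v_i\|,\\ \|\mathbf D_\ell-\mathbb E\mathbf D_\ell\|_{L^2}&\le C\ell^{-j}B^{-1/2}\textstyle\prod_i\|\mathbf v_i\|.\end{aligned}\tag{7}$$

For (i), (7) gives
$$\|\mathbf v_{i+1}\|_{L^2}\le\Big(1-\frac\mu L+Cr^{p-1}+\frac C{r\sqrt B}\Big)\|\mathbf v_i\|_{L^2}+\frac{\|\mathbf g\|}L.$$
For large $C_0$ and $\nu$, the bracket is at most $1-\mu/(2L)$. This proves the first bound. Taking means in the recursion gives
$$\|\mathbb E\mathbf v_{i+1}-\mathbf A^{-1}\mathbf g\|\le(1-\mu/L)\|\mathbb E\mathbf v_i-\mathbf A^{-1}\mathbf g\|+Cr^{p-1}\|\mathbf g\|.$$
The second bound follows because $(1-\mu/L)^I\le\nu^{-p}$.

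For (ii), independence and (7) show that the $j$-th probe has mean
$$\nabla^{j+1}F(\mathbf x)[\mathbb E\mathbf V,\dots,\mathbb E\mathbf V]+O(\Gamma^j\ell^p).$$
Taylor's theorem gives the first bound. For $j\ge1$, the probe has $L^2$ norm at most $C\Gamma^j(\ell^j+\rho)$. For $j=0$, it is within $C\rho$ of $\nabla F(\mathbf x)$ in $L^2$. This gives the second bound. ∎

**Lemma 2:** The first-round message satisfies $\|\mathbb E\mathbf X-\mathbf w^*\|\le Cr^p$ and $\|\mathbf X-\mathbf w^*\|_{L^2}\le C\rho$.

*Proof:* Use the step sizes $\eta_i=2/(\mu i+2L)$. The mean squared error $d_i$ of an SGD chain obeys $d_{i+1}\le(1-\mu\eta_i)^2d_i+\eta_i^2\sigma_{\rm g}^2$. Each endpoint therefore has mean squared error at most $C\rho^2$.

If more than half of the endpoints lie within $u$ of $\mathbf w^*$, the selected ball has radius at most $2u$ and contains one of them. Thus
$$\Pr(\|\mathbf x-\mathbf w^*\|>3u)\le2^Q(C\rho^2/u^2)^{Q/2}.$$
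It follows that $\Gamma=1+\|\mathbf x-\mathbf w^*\|/\rho$ has bounded moments of every order below $Q$.

Condition on $\mathbf x$. Below, $\Gamma^{O(1)}$ denotes a power whose exponent depends only on $p$. By Lemma 1 and induction, every $\mathbf V^{(i)}$ and every forecast in (5) has $L^2$ norm at most $C\Gamma^{O(1)}\rho$. Put $\mathbf e_i=\mathbf x+\mathbb E[\mathbf V^{(i)}\mid\mathbf x]-\mathbf w^*$. Lemma 1 also gives
$$\|\mathbf e_{i+1}-\mathbf e_i+\mathbf A^{-1}\nabla F(\mathbf w^*+\mathbf e_i)\|\le C\Gamma^{O(1)}r^p.$$
On the segment from $\mathbf w^*$ to $\mathbf w^*+\mathbf e_i$, the Hessian is within $C\Gamma^{O(1)}\rho$ of $\mathbf A$. Therefore
$$\|\mathbf e_{i+1}\|\le C\Gamma^{O(1)}(\rho\|\mathbf e_i\|+r^p).$$
Since $\|\mathbf e_0\|\le\Gamma\rho$, we obtain $\|\mathbf e_{p-1}\|\le C\Gamma^{O(1)}r^p$. Choose $Q$ large and average over $\mathbf x$. ∎

*Proof of (a):* Let $\Delta_t=r^{\theta_t}$. We show by induction that, for $t\ge2$,
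$$\|\nabla F(\mathbf w_t)\|\le C(\Delta_t+\epsilon),\qquad\|\mathbf g_t-\nabla F(\mathbf w_t)\|\le C(\Delta_{t+1}+\epsilon). \tag{8}$$

In each round, conditionally on the past, the messages are independent and lie within $C\rho$ of a common vector in $L^2$. This follows from Lemma 2 in round 1 and from Assumption 2 in round 2. In later rounds it follows from Lemma 1, because (8) implies $\|\mathbf g_t\|\le C(\Delta_t+\epsilon)\le C\rho\le1$. By Chebyshev's inequality, the aggregates are within $C\epsilon$ of their conditional means, except with probability $1/(10T)$ per round. We exclude these events.

Lemma 2 now proves the case $T=1$, and (8) holds for $t=2$.

For the inductive step, take $\mathbf A=\nabla^2F(\mathbf w_t)$. By Lemma 1(i), the conditional mean of each worker's step is within $Cr^{p-1}\|\mathbf g_t\|$ of $-\mathbf A^{-1}\mathbf g_t$. Let $\mathbf u$ be the average of these means. A first-order expansion gives
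$$\|\nabla F(\mathbf w_t+\mathbf u)\|\le\|\nabla F(\mathbf w_t)-\mathbf g_t\|+Cr^{p-1}\|\mathbf g_t\|+C\|\mathbf g_t\|^2. \tag{9}$$
Next apply Lemma 1(ii) to each worker and expand around $\mathbf w_t+\mathbf u$. The linear terms cancel on averaging. The average of the conditional means of the forecasts is thus within
$$C\|\mathbf g_t\|^p+Cr^{2p-2}\|\mathbf g_t\|^2 \tag{10}$$
of $\nabla F(\mathbf w_t+\mathbf u)$.

We have $\Delta_{t+1}=r^{p-1}\Delta_t$ and $\Delta_t\le r^p\le r^2$. Hence $\Delta_t^2\le\Delta_{t+1}$ and $\Delta_t^p\le\Delta_{t+2}$. So (9) is at most $C(\Delta_{t+1}+\epsilon)$, and (10) is at most $C(\Delta_{t+2}+\epsilon)$. Adding the aggregation errors proves (8) for $t+1$. Strong convexity and $\epsilon^2\le2/S(\nu)$ finish the proof. ∎

*Proof of (b):* Here $W\ge\nu^{p-1}/2$ and $S\ge\nu^p$. We again exclude an event of probability at most $1/(10T)$ in each round. Round 1 gives $\|\nabla F(\mathbf w_1)\|\le Cr^p$.

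An even round $t$ measures the gradient with error at most $CS^{-1/2}$, so inductively $\|\mathbf g_t\|\le Cr^p$. In the next round, Lemma 1(i) bounds the aggregation error of the step by $C\|\mathbf g_t\|/\sqrt W\le Cr^{p-1}\|\mathbf g_t\|$. Then (9) gives
$$\|\nabla F(\mathbf w_{t+1})\|\le C\big(S^{-1/2}+r^{p-1}\|\nabla F(\mathbf w_{t-1})\|\big).$$
Apply this $\lceil T/2\rceil-1$ times. ∎

## Appendix B: A Coupling That Ignores Sparse Vectors

Fix a smooth odd function $\phi$ with $0\le\phi'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. The *amplitude* of a block $\mathbf x\in\mathbb R^N$ is $N^{-1/2}\sum_ix_i$.

**Lemma 3:** There is an integer $\kappa=\kappa(p)\ge1$ with the following property. Let $m\ge2$, $R\ge m^\kappa$ and $N'\ge N=R^{p-1}$ be integers. For $\mathbf z=(\mathbf x,\mathbf x')\in\mathbb R^N\times\mathbb R^{N'}$, let $y,y'$ be the two amplitudes. There is a smooth function $\Lambda$ such that, on the unit ball:

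(i) $\|\nabla^q\Lambda\|\le C(p)$ for $1\le q\le p+1$;

(ii) $\Lambda=yy'$ near every point that is constant on each block;

(iii) $\|\nabla\Lambda\|^2\le m^\kappa R^{-p}$ at every point with at most $m$ nonzero entries in each block.

*Proof:* We clip the coordinates at a threshold that depends smoothly on $\mathbf z$. Put $a=N^{-1/2}$, $\kappa=2\kappa_0+10$ and $\vartheta_0=m^{\kappa_0}R^{-1/2}\le1$. The integer $\kappa_0$ is chosen below. Constants in this proof depend only on $p$, and not on $\kappa_0$.

*The threshold.* Let $\omega(u)=u^2/(1+u^2)$, and define $\vartheta(\mathbf z)>0$ by
$$\Phi(\mathbf z,\vartheta):=\sum_i\omega(z_i/\vartheta)+\frac{\vartheta_0^2+y^2+y'^2}{\vartheta^2}=2m+\frac12. \tag{11}$$
The left side decreases strictly from $\infty$ to $0$, so the solution exists and is unique. Write $\omega_i$ for the summands and $e$ for the last term. From (11),
$$\vartheta_0^2+y^2+y'^2\le3m\vartheta^2,\qquad\#\{i:|z_i|\ge\vartheta\}\le5m. \tag{12}$$
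The right side of (11) is at distance $1/2$ from the integers. Hence
$$-\vartheta\,\partial_\vartheta\Phi=2\sum_i\omega_i(1-\omega_i)+2e\ge\sum_i\min\{\omega_i,1-\omega_i\}+e\ge\frac12.$$
In particular, $\vartheta$ is smooth.

To bound its derivatives at a point, rescale $(\mathbf z,\vartheta_0,\vartheta)$ so that $\vartheta=1$ there. Since $u\omega'=2\omega(1-\omega)$, each $\vartheta$-derivative of $\omega(z_i/\vartheta)$ at $\vartheta=1$ is a polynomial in $\omega_i$ without constant term. Such a polynomial is $O(\omega_i)$, its first $z_i$-derivative is $O(\sqrt{\omega_i})$, and its higher derivatives are bounded. The higher derivatives form diagonal tensors, whose operator norm is their largest absolute entry.

All derivatives of $\Phi$ of order at most $p+1$ therefore have norm at most $Cm$. Differentiating (11) repeatedly and undoing the scaling gives
$$\|\nabla^q\vartheta\|\le m^C\vartheta^{1-q},\qquad1\le q\le p+1. \tag{13}$$
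Also, $a\le m^{-\kappa_0}\vartheta_0^{p-1}$ and (12) give
$$a\vartheta^{-j}\le(3m)^{p/2}m^{-\kappa_0},\qquad0\le j\le p-1. \tag{14}$$

*The coupling.* Set
$$Y=N^{-1/2}\sum_i\vartheta\phi(x_i/\vartheta),\qquad Y'=N'^{-1/2}\sum_i\vartheta\phi(x_i'/\vartheta),\qquad\Lambda=YY'.$$
The following bounds for $Y$ also hold for $Y'$, because $N'\ge N$.

By (12), at most $5m$ coordinates contribute to $y-Y$ near any point. The derivatives of order $q\ge1$ of $(u,\vartheta)\mapsto u-\vartheta\phi(u/\vartheta)$ are at most $C\vartheta^{1-q}$. With (13), this gives
$$|y-Y|\le5ma,\qquad\|\nabla^q(y-Y)\|\le m^Ca\vartheta^{1-q}.$$
By (14), a large $\kappa_0$ then ensures $a<\vartheta$ and $|Y|\le\min\{2,7m\vartheta\}$. It also ensures
$$\|\nabla^qY\|\le2\quad(1\le q\le p),\qquad7m\vartheta\|\nabla^qY\|\le1\quad(2\le q\le p+1).$$
The Leibniz rule proves (i).

At a point of the unit ball that is constant on each block, $|z_i|\le a<\vartheta$. So $Y=y$ and $Y'=y'$ nearby, which proves (ii).

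At a point as in (iii), we have $\sum_i\omega_i\le2m$, so $e\ge1/2$. Moreover, $y^2+y'^2\le ma^2\le\vartheta_0^2$. Thus $\vartheta\le2\vartheta_0$ and $|Y|,|Y'|\le4ma\vartheta_0$. Consequently,
$$\|\nabla\Lambda\|\le16ma\vartheta_0=16m^{1+\kappa_0}R^{-p/2},$$
which proves (iii). ∎

## Appendix C: Proof of Theorem 3

Let $\lambda=(\mu+L)/2$. Consider the two losses $\frac\lambda2\|\mathbf w\mp cS^{-1/2}\mathbf e_1\|^2$, with Gaussian noise of variance $\sigma_{\rm g}^2$ along $\mathbf e_1$. Their transcripts have relative entropy $O(c^2)$. Pinsker's inequality with small $c$ gives the term of order $1/S$.

For the second term we may assume $T\ge2$, since $\theta_1=\theta_2$. Call a device *slow* if $n_k\le n_*$, and *fast* otherwise. By (2), the fast devices make fewer than $(2n_*)^p$ queries per round in total.

*Step 1: Parameters.* We choose a small $c_0\le1/8$, then a large integer $b_0\ge2p$, and then a large $C_1$. Set $m=\lceil C_1\ln3S\rceil$.

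Define $b_j=\lfloor pb_{j-1}/(p-1)\rfloor$ up to the first index $j\ge1$ with $2^{b_j}\ge100TS$. Call this index $J-1$, and put $b_J=b_{J-1}$. The sequence grows geometrically, so $J\le C+C\ln\ln3S$, with constants independent of $C_1$. Put
$$R_j=2^{b_j}m^{\kappa+1}n_*,\qquad N_j=R_j^{p-1},\qquad\ell=R_0^{-1/2}\le c_0.$$

The coordinates of $\mathbb R^d$ are arranged as an *entry block* of size $2m$, followed by $T-1$ *stages*. Each stage has $J$ blocks, of sizes $N_1,\dots,N_J$. Thus $d\le(2S)^C$.

*Step 2: The loss.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ below $1/8$ and to $0$ above $1/4$. Let $\mathbf x_0$ denote the entry block, and let $\mathbf v=\mathbf 1/\sqrt{2m}$. Join each pair of consecutive blocks, with amplitudes $y$ and $y'$, by a link:

- From the entry block to stage 1, use $\ell^{p+1}\chi(\|\mathbf x_0-\ell\mathbf v\|^2/\ell^2)\,\phi(y'/\ell)$.
- From block $j$ to block $j+1$ of a stage, use $\Lambda$ from Lemma 3 with $R=R_j$.
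- From one stage to the next, use $\ell^{p+1}\phi(y/\ell)\,\phi(y'/\ell)$.

Links of the first and third kinds have $q$-th derivatives at most $C\ell^{p+1-q}$. Define
$$H(\mathbf x)=\ell\,\mathbf v^\top\mathbf x_0+c_0\cdot(\text{sum of all links}).$$
Alternate links act on disjoint coordinates. The derivatives of $H$ of orders $2$ to $p+1$ are therefore at most $Cc_0$ on the unit ball. Since $\|\nabla H(\mathbf 0)\|=\ell$, the same bound holds for its gradient.

Let $\mathbf U\in\mathbb R^{s\times d}$ have uniformly random orthonormal columns. With $\Pi(\mathbf w)=\chi(\|\mathbf w\|^2)\mathbf w$, set
$$F(\mathbf w)=\lambda\Big(\tfrac12\|\mathbf w\|^2-H(\mathbf U^\top\Pi(\mathbf w))\Big).$$
The map $\Pi$ takes values in the unit ball and has dimension-free derivative bounds. For small $c_0$, the derivative conditions of Assumption 1 hold.

*Step 3: The minimizer.* Let $\mathbf M$ be the symmetric tridiagonal matrix indexed by the blocks of the stages. Its diagonal is zero, and its adjacent entries are $c_0$ within a stage and $c_0\ell^{p-1}$ between stages. Put
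$$\mathbf y^*=c_0\ell^p\sum_{i\ge0}\mathbf M^i\mathbf e_1,$$
so that $\|\mathbf y^*\|<\ell$. Let $\mathbf x^*$ equal $\ell\mathbf v$ on the entry block. On the other blocks, let it be constant with amplitudes $\mathbf y^*$.

Near $\mathbf x^*$, the three kinds of links equal $\ell^py'$, $yy'$ and $\ell^{p-1}yy'$. Hence $\nabla H(\mathbf x^*)=\mathbf x^*$. Since $\|\mathbf x^*\|\le1/4$, the map $\Pi$ is the identity near $\mathbf U\mathbf x^*$, and so $\mathbf w^*=\mathbf U\mathbf x^*$.

All terms of the series are nonnegative. The amplitude of the last block therefore satisfies
$$y^*_{\rm last}\ge c_0^{J(T-1)}\ell^{\,p+(p-1)(T-2)}\ge c\,n_*^{-\theta_T/2}(\ln3S)^{-C}. \tag{15}$$

*Step 4: The oracle.* Put $\pi_0=1/(100TS)$. For a query $\mathbf w$, let $\mathbf x=\mathbf U^\top\Pi(\mathbf w)$. Obtain $\tilde{\mathbf x}$ by zeroing every entry of modulus at most $\sqrt{\pi_0/d}$.

For each coordinate $i$, draw a coin $\xi_i$ uniform on $[0,1]$. At a slow device these coins are independent. At a fast device they are all equal. For $i$ in block $b$, set
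$$q_b=\min\{1,m\|\nabla_bH(\tilde{\mathbf x})\|^2\},\qquad\hat G_i=\partial_iH(\tilde{\mathbf x})\,\frac{\mathbb 1\{\xi_i\le q_b\}}{q_b},$$
with $\hat G_i=0$ if $q_b=0$. Independently, with probability $\pi_0$, add the *correction* $(\nabla H(\mathbf x)-\nabla H(\tilde{\mathbf x}))/\pi_0$ to $\hat{\mathbf G}$. The answer is
$$\lambda\big(\mathbf w-\nabla\Pi(\mathbf w)^\top\mathbf U\hat{\mathbf G}\big).$$

This answer is unbiased. Each block contributes at most $1/m$ to the variance of $\hat{\mathbf G}$, and the correction contributes at most $Cc_0^2$. Assumption 2 thus holds for small $c_0$ and large $C_1$.

*Step 5: What a device can see.* The *frontier* is the entry block in round 1, and stage $t-1$ in round $t\ge2$. Assign the level $\bar q_0=m\ell^2$ to the entry block, and the level $\bar q_j=m^{\kappa+1}R_{j-1}^{-p}$ to block $j$ of a stage.

A slow device *marks* a frontier coordinate if, in some query of that round, the coordinate's coin is at most its block's level. Marks depend only on the coins. Consider the following four events.

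1. No correction is ever added. This fails with probability at most $0.01$.

2. All coins of fast devices exceed $\bar q_1=\max_{j\ge1}\bar q_j$. This fails with probability at most $T(2n_*)^p\bar q_1\le T2^{p(1-b_0)}\le0.01$.

3. No slow device marks more than $m$ coordinates of a block. Each count is a sum of independent indicators with mean at most $1$, because $2mn_*\bar q_0\le1$ and
$$n_*N_j\bar q_j=2^{(p-1)b_j-pb_{j-1}}\le1.$$
The failure probability is at most $STJ/m!\le0.01$.

4. No coordinate in block $J$ of a stage is marked. This fails with probability at most $TSN_J\bar q_J\le TS2^{-b_J}\le0.01$.

Fix coins for which all four events hold, and fix the protocol's randomness. Both are independent of $\mathbf U$.

Let $\mathcal K_{k,t}$ consist of all coordinates before the frontier of round $t$, together with those marked by device $k$ in that round. For a fast device, let $\mathcal K_{k,1}$ be the whole entry block. Then $\mathcal K_{k',t'}\subseteq\mathcal K_{k,t}$ whenever $t'<t$.

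We claim that if $\tilde{\mathbf x}$ is supported on $\mathcal K_{k,t}$ in a query of device $k$ in round $t$, then so is $\hat{\mathbf G}$.

Suppose first that $t\ge2$. Each frontier block has at most $m$ nonzero entries, and block $J$ and all later blocks vanish. The links after block $J$ therefore have zero gradient. For frontier block $j$, Lemma 3(iii) and the bound $C\ell^p$ on the gradient of the link entering the stage give
$$\|\nabla_jH(\tilde{\mathbf x})\|^2\le m^\kappa R_{j-1}^{-p},$$
provided $c_0$ is small. Thus $q_j\le\bar q_j$, and no coordinate outside $\mathcal K_{k,t}$ appears.

Now let $t=1$. At a slow device, at least half of the entry block is zero, so $\|\tilde{\mathbf x}_0-\ell\mathbf v\|^2\ge\ell^2/2$. Every link then has zero gradient, and $q_0\le\bar q_0$. At a fast device, the only block other than the entry block that can have nonzero gradient is the first block of stage 1. There $q_1\le\bar q_1$, and the second event applies. This proves the claim.

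*Step 6: Arbitrary queries.* Define an *ideal run* in which the oracle zeroes all entries of $\mathbf x$ outside $\mathcal K_{k,t}$ before forming $\tilde{\mathbf x}$. By the claim and induction, the ideal queries of device $k$ in round $t$ depend only on the columns of $\mathbf U$ indexed by $\mathcal K_{k,t}$.

Given those columns, every other column $\mathbf u_i$ is uniform on the unit sphere of a space of dimension at least $s-d$. For each ideal query $\mathbf w$, Markov's inequality gives
$$\Pr\Big(|\mathbf u_i^\top\Pi(\mathbf w)|^2>\frac{\pi_0}d\Big)\le\frac d{\pi_0(s-d)}.$$
If $s\ge d+(100TSd)^2$, a union bound excludes all these events with probability at least $0.99$. In that case, induction over the queries shows that the real and ideal runs coincide.

The ideal output $\hat{\mathbf w}$ does not depend on the columns of the last block. Let $\mathbf u$ be their normalized sum. Changing the signs of those columns preserves the law of $\mathbf U$, so $\mathbf u^\top\hat{\mathbf w}\le0$ with probability at least $1/2$. On the other hand, $\mathbf u^\top\mathbf w^*=y^*_{\rm last}$.

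The real output is therefore at distance at least $y^*_{\rm last}$ from $\mathbf w^*$ with probability at least $0.96\times0.49>0.1$. Some fixed $\mathbf U$ has the same property, and (15) completes the proof. ∎
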